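\documentclass[reqno,12pt]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbF}{\mathbb{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title[Inward displacement of the spectral edge]{Inward displacement of the spectral edge of Gaussian symmetric matrices by weak correlations}
\author{Claude}
\date{Autonomous unpublished manuscript}

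\begin{document}

\begin{abstract}
Let $X_n$ be a centered Gaussian symmetric matrix whose entries have unit variance and pairwise correlations at most $\rho_n$ in absolute value. Banerjee, Mukherjee and Pal showed that the largest eigenvalue of $n^{-1/2}X_n$ tends to $2$ when $\rho_n = O(n^{-1-\varepsilon})$, and that correlations of order $1/n$ can push it above $2$. We ask how much correlation is needed to pull it \emph{below} $2$, and show that the threshold is exactly $n^{-1/2}$. If $\rho_n = o(n^{-1/2})$, then the semi-circle law holds, so the largest eigenvalue is at least $2-o(1)$. For every $c \in (0,1]$, we use curves over finite fields to construct matrices with $\rho_n = cn^{-1/2}$ and
\[
    \lambda_1(n^{-1/2}X_n) \to 2 - ac^2 \quad \text{almost surely},
\]
where $a>0$ is an absolute constant. With a suitable $\rho_n = n^{-1/2+o(1)}$, the limit can be any number in $[\sqrt2,2]$. Finally, as soon as $\sqrt n\rho_n \to \infty$, the possible deterministic limits of the empirical spectral distribution are precisely the symmetric laws of variance at most one.
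\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

The semi-circle law and the location of its edge survive a good deal of dependence among the matrix entries. When correlations decay with the distance between entries, the matrix Dyson equation describes the spectrum down to the edge fluctuations \cite{AC19, AEKS20}. Correlations of order one along the diagonals can change the limiting law \cite{FL13}.

Another line of work assumes no geometry and only asks that all correlations be uniformly small \cite{HKW16, FKK21, CFK24}. For Gaussian entries, it gives the semi-circle law when the correlations are at most of order $1/n$. To our knowledge, this is the largest uniform bound under which the law had been established. The general theory of \cite{BBvH23} requires the covariance matrix of the entries to have operator norm $o(n)$, and a uniform bound guarantees this only below the same scale $1/n$.

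In this setting, Banerjee, Mukherjee and Pal \cite{BMP24} proved that the largest eigenvalue converges to $2$ when the correlations are $O(n^{-1-\varepsilon})$. They also gave several examples in which this fails for correlations of order $1/n$ or more. In each of them, a random perturbation of low rank creates an outlier to the right of $2$.

Can weak correlations move the edge in the other direction, and how weak can they be? No perturbation of low rank can do this. Nor can any model whose edge is correctly predicted by the Dyson equation (see Remark~\ref{rem:dyson}). In this paper we show that it is nevertheless possible, and that the required correlations are of order exactly $n^{-1/2}$, with no logarithmic correction (Theorem~\ref{thm:threshold}). This is also the exact threshold for the semi-circle law. Slightly above the threshold, the edge can drop to $\sqrt2$ (Theorem~\ref{thm:depth}), and the bulk can follow any symmetric law of variance at most one (Theorem~\ref{thm:bulk}).

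\subsection{The model and the threshold for the largest eigenvalue}
Let $\cG_n(\rho)$ be the class of real symmetric $n \times n$ random matrices $X$ with centered, jointly Gaussian entries such that
\begin{equation}\label{eq:model}
    \Var(X_{ij}) = 1 \ \text{ for all } i,j, \qquad |\bbE[X_{ij}X_{kl}]| \le \rho \ \text{ whenever } \{i,j\} \ne \{k,l\}.
\end{equation}
The model of \cite{BMP24} is the case $\rho = O(n^{-1-\varepsilon})$. We write $\lambda_1(A)$ for the largest eigenvalue of a symmetric matrix $A$, and $\mu_A$ for its empirical spectral distribution.

\begin{theorem}\label{thm:threshold}
(a) Let $X_n \in \cG_n(\rho_n)$ with $\rho_n = o(n^{-1/2})$. Then almost surely $\mu_{n^{-1/2}X_n}$ converges weakly to the standard semi-circle law, and
\[
    \liminf_{n\to\infty} \lambda_1(n^{-1/2}X_n) \ge 2.
\]

(b) There is an absolute constant $a>0$ such that, for every $c \in (0,1]$, there exist $X_n \in \cG_n(cn^{-1/2})$, $n \ge 1$, with
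\[
    \lambda_1(n^{-1/2}X_n) \to 2 - ac^2 \quad \text{almost surely}.
\]
\end{theorem}

\begin{corollary}\label{cor:iff}
For a sequence $\rho_n \ge 0$, the following are equivalent:
\begin{enumerate}
    \item[(i)] $\rho_n = o(n^{-1/2})$;
    \item[(ii)] the semi-circle law holds almost surely for every sequence $X_n \in \cG_n(\rho_n)$;
    \item[(iii)] $\liminf \lambda_1(n^{-1/2}X_n) \ge 2$ almost surely for every sequence $X_n \in \cG_n(\rho_n)$.
\end{enumerate}
\end{corollary}

\begin{remark}\label{rem:dyson}
Let $X \in \cG_n(\rho)$ and $\Phi(R) = n^{-1}\bbE[XRX]$. By Lehner's formula \cite{Leh99}, the edge predicted by free probability, or equivalently by the Dyson equation, is $\inf_{Z>0}\lambda_1(Z^{-1}+\Phi(Z))$. This is never below $2$. Indeed, $\Phi$ is self-adjoint and preserves positivity, and $\Tr\Phi(I) = n$. So it has an eigenvector $F \ge 0$ with $\Tr F = 1$ and eigenvalue $r \ge 1$, and
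\[
    \lambda_1(Z^{-1}+\Phi(Z)) \ge \Tr [F(Z^{-1}+rZ)] \ge 2\sqrt r.
\]
Thus the prediction fails for the matrices of Theorem~\ref{thm:threshold}(b).
\end{remark}

\noindent\textbf{An algebraic construction.}
Theorem~\ref{thm:threshold}(b) is obtained by mixing a Wigner matrix with the ensemble below. Let $\nu$ be the law of $\pm\sqrt{(s_1^2+s_2^2)/2}$, where $s_1,s_2$ are standard semi-circular variables, the sign is uniform, and all three are independent. It has variance $1$ and fourth moment $3/2$, whereas the semi-circle law has fourth moment $2$.

\begin{proposition}\label{prop:seed}
There are an absolute constant $C_0$ and matrices $Y_n \in \cG_n(C_0n^{-1/2})$ such that, with overwhelming probability, $\|n^{-1/2}Y_n\| \le 5$ and $\mu_{n^{-1/2}Y_n} \to \nu$.
\end{proposition}

Overwhelming probability is defined in Section~\ref{sec:prelim}. Up to normalisation and padding, $Y_n$ is a sum of two anticommuting Gaussian matrices, built from two GOE matrices of size about $\sqrt{n/2}$. The difficulty is to find coordinates in which all the correlations are $O(n^{-1/2})$; a union bound over a random basis loses logarithmic factors. We use the graphs of the polynomials $x^7 \pm x^3+\alpha x^2+\beta x$ over a finite field. Each correlation then becomes a count of the intersection points of two plane curves. Graphs of polynomials were used by DeVore \cite{DeV07} to make pairwise inner products small. Here we need to control a form in four vectors.

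\subsection{The spectrum above the threshold}
Our next result concerns how far the edge can move.

\begin{theorem}\label{thm:depth}
(a) There is a sequence $\rho_n = n^{-1/2+o(1)}$ such that, for every $L \in [\sqrt2,2]$, there exist $X_n \in \cG_n(\rho_n)$ with $\lambda_1(n^{-1/2}X_n) \to L$ almost surely.

(b) For every $\gamma \in (0,1/4]$, there exist $X_n \in \cG_n(n^{-\gamma})$ with
\[
    \bbP\big(\|n^{-1/2}X_n\| \le 1+3\sqrt\gamma\big) \to 1.
\]

(c) If $X_n \in \cG_n(\rho_n)$ and $\rho_n \to 0$, then $\bbP(\lambda_1(n^{-1/2}X_n) \le L) \to 0$ for every $L<1$.
\end{theorem}

By (b) and (c), the infimum of the edge over all models with polynomially small correlations is $1$. For the bulk, we can describe all the possibilities.

\begin{theorem}\label{thm:bulk}
Suppose that $\sqrt n\rho_n \to \infty$, and let $\mu$ be a deterministic probability measure on $\bbR$. There exist $X_n \in \cG_n(\rho_n)$ with $\mu_{n^{-1/2}X_n} \to \mu$ weakly in probability if and only if $\mu$ is symmetric and $\int x^2\,d\mu \le 1$.
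\end{theorem}

\begin{remark}
The number $\sqrt2$ is the limit as $q \downarrow -1$ of the edge $2/\sqrt{1-q}$ of the $q$-Gaussian law \cite{BS91}, which arises from sums of operators that pairwise commute or anticommute \cite{Spe92}. To bound the norm of such a sum, we use the creation and annihilation method of Basu, Kothari and Midha \cite{BKM26}; see also \cite{He26, BKNPW26}. We apply it to a commutation pattern that has both small rank over $\bbF_2$ and a very small second eigenvalue over $\bbR$.
\end{remark}

\begin{remark}
We do not claim that $c^2$ is the largest possible order of the displacement in Theorem~\ref{thm:threshold}(b), or that $\sqrt2$ is optimal in Theorem~\ref{thm:depth}(a). We leave both questions open.
\end{remark}

Section~\ref{sec:prelim} contains the Gaussian and algebraic tools, and Section~\ref{sec:proofs} the proofs of the results above. Four auxiliary lemmas are proved in Appendix~\ref{sec:misc}.

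\section{Preliminaries}\label{sec:prelim}

We write $\tr$ for the normalised trace, $\|A\|$ for the operator norm, and $\|A\|_p = (\tr|A|^p)^{1/p}$. The letter $J$ denotes an all-ones matrix of the appropriate size. We also put
\[
    \tau_1 = \begin{pmatrix}0&1\\1&0\end{pmatrix}, \qquad \tau_3 = \begin{pmatrix}1&0\\0&-1\end{pmatrix}.
\]
An event holds \emph{with overwhelming probability} (w.o.p.) if its probability is $1-O(n^{-b})$ for every $b$. We say that $\xi_n \le L+o(1)$ w.o.p.\ if $\xi_n \le L+\varepsilon$ w.o.p.\ for each $\varepsilon>0$. Convergence of measures w.o.p.\ is defined in the same way, using the L\'evy distance.

Throughout, $\Xi_n \in \cG_n(0)$ is a Wigner matrix independent of everything else. In all constructions we may assume that $n$ is large, and use $\Xi_n$ for the remaining $n$.

\subsection{Gaussian matrices and concentration}
For a centered Gaussian symmetric $n \times n$ matrix $H$, define
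\[
    \Phi(R) = \bbE[HRH], \qquad \cC(R) = \bbE[H\tr(HR)], \qquad \sigma_*(H)^2 = \max_{|u|=1}\bbE\langle u,Hu\rangle^2.
\]
We view $\Phi$ and $\cC$ as operators on the space of $n \times n$ matrices with the norm $\|\cdot\|_2$. In the basis of matrix units, the entries of $\Phi$ are the numbers $\bbE[H_{ij}H_{kl}]$. Those of $n\cC$ are the same numbers in a different arrangement. Hence their Hilbert--Schmidt norms satisfy
\begin{equation}\label{eq:realign}
    \|\Phi\|_{\HS} = n\|\cC\|_{\HS}.
\end{equation}
If $H = n^{-1/2}X$ with $X \in \cG_n(\rho)$, then $\|\cC\|_{\HS}^2 \le n^{-4}(2n^2+n^4\rho^2)$. Also, $\Phi(I)$ has unit diagonal, and its other entries are at most $\rho$ in absolute value. Thus, with $\bar\rho = \rho+2/n$,
\begin{equation}\label{eq:basic}
    \|\cC\| \le \|\cC\|_{\HS} \le \bar\rho, \qquad \|\Phi(I)-I\|_2 \le \sqrt n\,\bar\rho.
\end{equation}

We use two standard forms of Gaussian concentration \cite{BLM13}. For a deterministic symmetric $A$, each of the two tails of $\lambda_1(A+H)$ about its mean satisfies
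\begin{equation}\label{eq:conc-edge}
    \bbP\big(\pm(\lambda_1(A+H)-\bbE\lambda_1(A+H))>x\big) \le e^{-x^2/(2\sigma_*(H)^2)}.
\end{equation}
If $F$ is $1$-Lipschitz with respect to $\|\cdot\|_2$, then
\begin{equation}\label{eq:conc-bulk}
    \Var F(H) \le \|\cC\|, \qquad \bbP(|F(H)-\bbE F(H)|>x) \le 2e^{-x^2/(2\|\cC\|)}.
\end{equation}
By the Hoffman--Wielandt inequality, this applies to $\tr f(H)$ and to $\|f(H)\|_2$ for any $1$-Lipschitz $f:\bbR\to\bbR$.

The next lemma is a well-known consequence of the Sudakov--Fernique inequality; see \cite{CY26} for related bounds.

\begin{lemma}\label{lem:SF}
Let $E$ be symmetric, with independent centered Gaussian entries of variance at most $s^2/n$ on and above the diagonal. Let $A$ be deterministic and symmetric, and let $w>\lambda_1(A)$. Then, for $x>0$,
\[
    \bbP\big(\lambda_1(A+E)>w+s^2\tr(w-A)^{-1}+x\big) \le e^{-nx^2/(4s^2)}.
\]
In particular, if $s = O(1)$, then $\|E\| \le 2s+o(1)$ w.o.p.
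\end{lemma}

\subsection{Operations on correlated matrices}
The first operation turns an upper bound on the edge into a limit.

\begin{lemma}[Interpolation]\label{lem:tune}
Suppose that $X_n \in \cG_n(\rho_n)$ and $\lambda_1(n^{-1/2}X_n) \le L_0+o(1)$ w.o.p., where $L_0 \le 2$. Then for each $L \in [L_0,2]$ there exist $X_n' \in \cG_n(\rho_n)$ with $\lambda_1(n^{-1/2}X_n') \to L$ almost surely.
\end{lemma}

The second makes the variances exactly one.

\begin{lemma}[Normalisation]\label{lem:normalise}
Let $Z = Z_n$ be a centered Gaussian symmetric $n\times n$ matrix with $\max_i\Var(Z_{ii}) = O(1)$ and $\max_{i\ne j}|\Var(Z_{ij})-1| \to 0$. Suppose that $|\bbE[Z_{ij}Z_{kl}]| \le \rho_n$ whenever $i \ne j$, $k \ne l$ and $\{i,j\} \ne \{k,l\}$. Then there are $X_n \in \cG_n(\rho_n)$ and constants $\kappa_n \to 1$ such that $n^{-1/2}\|X_n-\kappa_nZ_n\| = o(1)$ w.o.p.
\end{lemma}

The third is \emph{padding}. Given $X \in \cG_N(\rho)$ with $N \le n$ and $N/n \to 1$, append $n-N$ rows and columns filled symmetrically with independent standard Gaussians. The result lies in $\cG_n(\rho)$. By interlacing, padding does not change the limiting spectral distribution. By Lemma~\ref{lem:SF}, it increases the norm by at most $(2+o(1))\sqrt n$ w.o.p.

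The last operation spreads out a block-diagonal matrix, at a logarithmic cost.

\begin{lemma}[Rotation]\label{lem:rotate}
Let $B$ be a centered Gaussian symmetric $d \times d$ matrix with $\Tr B = 0$ and $\bbE\tr B^2 = 1$; both $B$ and $d$ may depend on $n$. Let $m = \lfloor n/d\rfloor$ and suppose that $m/(\log n)^4 \to \infty$. Let $D = B_1\oplus\dots\oplus B_m\oplus0$ be of size $n$, where the $B_x$ are independent copies of $B$. Then there are deterministic orthogonal matrices $O_n$, constants $\kappa_n \to 1$, and $X_n \in \cG_n(C(\log n)^2/\sqrt m)$, with $C$ absolute, such that
\[
    \|n^{-1/2}X_n-\kappa_nO_n^\top DO_n\| = o(1) \quad \text{w.o.p.}
\]
\end{lemma}

We will apply this to \emph{Clifford sums}. The matrices $\gamma_j = \tau_3^{\otimes(j-1)}\otimes\tau_1\otimes I_2^{\otimes(k-j)}$, $1 \le j \le k$, are traceless, symmetric, pairwise anticommuting involutions. So, for a standard Gaussian vector $g \in \bbR^k$, the $2^k \times 2^k$ matrix
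\begin{equation}\label{eq:clifford}
    \Sigma_k = k^{-1/2}\sum_{j=1}^k g_j\gamma_j
\end{equation}
has the two eigenvalues $\pm|g|/\sqrt k$, with equal multiplicities.

\subsection{Curves over finite fields}\label{subsec:curves}
We use three classical facts.
\begin{itemize}
    \item \emph{B\'ezout's theorem.} Two coprime polynomials in two variables, of degrees $d_1$ and $d_2$, have at most $d_1d_2$ common zeros.
    \item \emph{Weil's bound for curves} \cite{LW54}. An absolutely irreducible polynomial in $\bbF_q[x,y]$ of degree $d$ has $q+O_d(\sqrt q)$ zeros in $\bbF_q^2$.
    \item \emph{Weil's bound for character sums} \cite[Theorem 5.41]{LN97}. If $q$ is odd, $\chi$ is the quadratic character of $\bbF_q$, and $h \in \bbF_q[x]$ is monic of degree $d$ and not a square, then $|\sum_x\chi(h(x))| \le (d-1)\sqrt q$.
\end{itemize}

Let $q>7$ be prime. For $i = (s_i,\alpha_i,\beta_i) \in \{\pm1\}\times\bbF_q^2$, put
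\[
    f_i(x) = x^7+s_ix^3+\alpha_ix^2+\beta_ix, \qquad F_{ij}(x,y) = f_i(x)-f_j(y).
\]

\begin{lemma}\label{lem:irreducible}
The polynomials $F_{ij}$, for ordered pairs $i \ne j$, and the polynomials $F_{ii}/(x-y)$ are absolutely irreducible. No two of them are proportional.
\end{lemma}

\begin{proof}
Suppose that $F_{ij} = PQ$ over $\overline{\bbF}_q$, with $1 \le \deg P \le 3$. Let $P_t$ and $Q_t$ be the homogeneous parts of degrees $\deg P-t$ and $\deg Q-t$, taken to be zero if the degree is negative. Since $P_0Q_0 = x^7-y^7$ is square-free, $P_0$ and $Q_0$ are coprime.

The polynomial $F_{ij}$ has no terms of degree $6$, $5$ or $4$. Successively for $t = 1,2,3$, we get $P_0Q_t+P_tQ_0 = 0$; then $P_0$ divides $P_t$, which forces $P_t = Q_t = 0$. Hence $P = P_0$ is, up to a constant, a product of distinct factors $y-\zeta x$ with $\zeta^7 = 1$.

Each such factor gives $f_i(x) = f_j(\zeta x)$. The coefficient of $x^3$ shows that $\zeta^6 = 1$. Thus $\zeta = 1$ and $i = j$. So the only possible factor of degree at most $3$ is $x-y$. It occurs only when $i = j$, and then only once, as $x^7-y^7$ is square-free. A reducible polynomial of degree $6$ or $7$ has a factor of degree at most $3$, so the first claim follows. The second holds because the $f_i$ are distinct, monic, and have no constant term.
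\end{proof}

Let $\Pi = I-J/q$ act on $\bbR^{\bbF_q}$. Let $\mathcal V$ be the space of real $\bbF_q^*\times\bbF_q$ matrices $V$ with $V\Pi = V$, with inner product $\Tr(V^\top V')$. It has dimension $(q-1)^2$. Define $V_i \in \mathcal V$ and a four-point function $T$ by
\[
    V_i(x,y) = \bone\{y = f_i(x)\}-\frac1q, \qquad T(i,j,k,l) = \Tr(V_iV_j^\top V_kV_l^\top).
\]

\begin{lemma}\label{lem:frame}
The following hold, with absolute implied constants.
\begin{enumerate}
    \item[(i)] For each $s \in \{\pm1\}$ and $V \in \mathcal V$, we have $\sum_{i:\,s_i=s}\langle V_i,V\rangle^2 = q\langle V,V\rangle$.
    \item[(ii)] We always have $T(i,j,k,l) = O(q)$. Moreover, $T(i,j,k,l) = O(1)$ unless either $i=j$ and $k=l$, or $i=l$ and $j=k$.
    \item[(iii)] If $i \ne j$, then both $T(i,j,j,i)$ and $T(i,i,j,j)$ equal $q+O(\sqrt q)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $s_i = s$ and let $(\alpha_i,\beta_i)$ be uniform on $\bbF_q^2$. For distinct non-zero $x,x'$, the values $f_i(x)$ and $f_i(x')$ are independent and uniform. Therefore
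\[
    \sum_{i:\,s_i=s}V_i(x,y)V_i(x',y') = q\,\delta_{xx'}\Pi(y,y'),
\]
which is (i).

Next, $V_iV_j^\top = N_{ij}-J/q$, where $N_{ij}(x,y) = \bone\{F_{ij}(x,y) = 0\}$ for $x,y \in \bbF_q^*$. Each row of $N_{ij}$ contains at most seven ones. Expanding the product gives
\[
    T(i,j,k,l) = \Tr(N_{ij}N_{kl})+O(1) = \#\{(x,y) \in \bbF_q^2 : F_{ij}(x,y) = F_{lk}(x,y) = 0\}+O(1),
\]
since at most $14$ of these points have $xy = 0$. The count is at most $7q$. By Lemma~\ref{lem:irreducible}, $F_{ij}$ and $F_{lk}$ are coprime outside the two cases listed in (ii), and then the count is at most $49$.

Now let $i \ne j$. For $T(i,j,j,i)$ we count the zeros of the absolutely irreducible polynomial $F_{ij}$, and Weil's bound applies. For $T(i,i,j,j)$ we count the $q$ points of the diagonal and at most $36$ other points.
\end{proof}

\section{Proofs}\label{sec:proofs}

\subsection{Proofs of Theorem~\ref{thm:threshold} and Corollary~\ref{cor:iff}}
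For part (a), we first discard the directions of large variance. We then use Gaussian integration by parts and the Poincar\'e inequality in the usual way \cite{PS11}. The identity \eqref{eq:realign} is what produces the scale $n^{-1/2}$.

\begin{proof}[Proof of Theorem~\ref{thm:threshold}(a)]
Let $H = n^{-1/2}X_n$ and $\delta = \sqrt n\,\bar\rho_n \to 0$. Diagonalising $\cC$, write $H = \sum_b g_bA_b$. Here the $g_b$ are independent standard Gaussians, the $A_b$ are symmetric and orthogonal for the trace inner product, and $c_b = \|A_b\|_2^2$ are the non-zero eigenvalues of $\cC$. Let $H'$ be the sum over those $b$ with $c_b \le 1/n$, and let $\Phi'(R) = \bbE[H'RH']$. By \eqref{eq:basic},
\begin{equation}\label{eq:truncate}
    \bbE\|H-H'\|_2^2 = \sum_{c_b>1/n}c_b \le n\sum_bc_b^2 \le \delta^2.
\end{equation}
The matrix $\Phi(I)-\Phi'(I)$ is positive semi-definite, and its normalised trace is the left side of \eqref{eq:truncate}. Using \eqref{eq:basic}, and \eqref{eq:realign} for $H'$, we get for large $n$
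\begin{equation}\label{eq:Phi-prime}
    \|\Phi'(I)-I\|_1 \le 2\delta, \qquad \|\Phi'\|_{\HS}^2 \le n\delta^2.
\end{equation}

Fix $y \ge 2$, and put $G = (\mathrm{i}y-H')^{-1}$ and $M = \bbE G$. Note that $\|G\| \le 1$ and $\partial G/\partial g_b = GA_bG$ for the retained $b$. For a deterministic matrix $Q$, the Poincar\'e and Bessel inequalities give
\[
    \bbE|\tr [Q(G-M)]|^2 \le \bbE\sum_{c_b\le1/n}|\tr(GQGA_b)|^2 \le \frac1n\|Q\|_2^2.
\]
Apply this with $Q = \Phi'(e^\top)$, where $e$ runs over a real orthonormal basis of the matrix space, and sum. Since $\tr[\Phi'(e^\top)(G-M)] = \tr[e^\top\Phi'(G-M)]$, we obtain
\begin{equation}\label{eq:selfavg}
    \bbE\|\Phi'(G-M)\|_2^2 \le \frac1n\|\Phi'\|_{\HS}^2 \le \delta^2.
\end{equation}
Integration by parts in $\mathrm{i}yG = I+H'G$ yields
\[
    \mathrm{i}yM = I+\Phi'(M)M+\cE, \qquad \cE = \bbE[\Phi'(G-M)G],
\]
and $\|\cE\|_1 \le \delta$ by \eqref{eq:selfavg}.

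As $H'$ and $-H'$ have the same law, $M = -\mathrm{i}S$ with $S = \bbE[y(y^2+H'^2)^{-1}]$. Thus $0 \le S \le I/y$ and $yS = I-\Phi'(S)S+\cE$. Let $s \in (0,1/y)$ solve $ys = 1-s^2$, so that $-\mathrm{i}s$ is the Cauchy transform of the semi-circle law at $\mathrm{i}y$. The symmetric matrix $R = S-sI$ satisfies $\|R\| \le 1$ and
\[
    yR = -\Phi'(R)S-sR-s(\Phi'(I)-I)S+\cE.
\]
Since $\Phi'$ preserves positivity, \eqref{eq:Phi-prime} gives
\[
    \|\Phi'(R)\|_1 \le \tr\Phi'(|R|) = \tr[|R|\Phi'(I)] \le \|R\|_1+2\delta.
\]
Hence $(y-2/y)\|R\|_1 \le 5\delta$, and $\tr M \to -\mathrm{i}s$.

By \eqref{eq:truncate} and the resolvent identity, $\bbE\tr(\mathrm{i}y-H)^{-1}$ has the same limit. This holds for all $y \ge 2$, so $\bbE\mu_H$ converges weakly to the semi-circle law. Since $\|\cC\| = o(n^{-1/2})$, almost sure convergence follows from \eqref{eq:conc-bulk} and the Borel--Cantelli lemma. The semi-circle law charges every interval $(2-\varepsilon,2)$, which gives the bound on $\lambda_1$.
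\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}(b)]
Take $Y_n$ from Proposition~\ref{prop:seed}, which is proved in the next subsection. For $0<\theta \le 1/100$, let
\[
    X_n = \sqrt\theta\,Y_n+\sqrt{1-\theta}\,\Xi_n \in \cG_n(\theta C_0n^{-1/2}).
\]
Condition on $Y_n$ and apply Lemma~\ref{lem:SF} with $A = \sqrt{\theta/n}\,Y_n$, $s^2 = 1-\theta$ and $w = 1+\theta$. This is allowed because $\|A\| \le 1/2$ w.o.p. We find that $\lambda_1(n^{-1/2}X_n) \le L(\theta)+o(1)$ w.o.p., where
\[
    L(\theta) = w+(1-\theta)\int\frac{d\nu(x)}{w-\sqrt\theta x}.
\]
The law $\nu$ is symmetric and supported in $[-2,2]$, with second and fourth moments $1$ and $3/2$. So the integral equals
\[
    \frac1w+\frac{\theta}{w^3}+\frac{3\theta^2}{2w^5}+O(\theta^3) = (1-\theta+\theta^2)+(\theta-3\theta^2)+\frac32\theta^2+O(\theta^3) = 1-\frac{\theta^2}2+O(\theta^3).
\]
Therefore $L(\theta) = 2-\theta^2/2+O(\theta^3)$. Choose an absolute constant $0<\theta_0 \le \min\{1/100,1/C_0\}$ such that $L(\theta) \le 2-\theta^2/4$ for $\theta \le \theta_0$. Taking $\theta = \theta_0c$ and applying Lemma~\ref{lem:tune} gives the result with $a = \theta_0^2/4$.
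\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:iff}]
We have seen that (i) implies (ii) and that (ii) implies (iii). If (i) fails, then $\rho_n \ge cn^{-1/2}$ along a subsequence, for some $c \in (0,1]$. Using the matrices of Theorem~\ref{thm:threshold}(b) along this subsequence and $\Xi_n$ elsewhere, we see that (iii) fails.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:seed}}
\begin{proof}
Let $q$ be the largest prime with $N := 2q^2 \le n$. By the prime number theorem, $N/n \to 1$. We use the notation of Section~\ref{subsec:curves}. Let $W$ and $W'$ be independent GOE matrices indexed by $\bbF_q^*$ and $\bbF_q$ respectively, both normalised so that
\begin{equation}\label{eq:GOE}
    \bbE[\Tr(WA)\Tr(WB)] = q^{-1}\big(\Tr(AB)+\Tr(AB^\top)\big).
\end{equation}
On $\mathcal V$, consider the commuting symmetric operators $K_1V = WV$ and $K_2V = V\Pi W'\Pi$. On $\bbR^2\otimes\mathcal V$, define
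\[
    K = \frac1{\sqrt2}(\tau_3\otimes K_1+\tau_1\otimes K_2).
\]

\emph{The spectrum.} The two summands anticommute, so $K^2 = I_2\otimes(K_1^2+K_2^2)/2$. Conjugation by $\tau_1\tau_3\otimes I$ takes $K$ to $-K$. Thus the eigenvalues of $K$ are $\pm\sqrt{(\xi^2+\xi'^2)/2}$, where $\xi$ runs over the eigenvalues of $W$, and $\xi'$ over those of the compression of $W'$ to the range of $\Pi$. Both are GOE matrices of size $q-1 \asymp \sqrt n$. By Wigner's theorem, \eqref{eq:conc-bulk} and Lemma~\ref{lem:SF} (applied to the off-diagonal part, the diagonal being negligible),
\begin{equation}\label{eq:K}
    \|K\| \le 2+o(1) \quad\text{and}\quad \mu_K \to \nu \qquad \text{w.o.p.}
\end{equation}

\emph{The coordinates.} Let $e_1,e_{-1}$ be the standard basis of $\bbR^2$, and put
\[
    u_i = q^{-1/2}e_{s_i}\otimes V_i, \qquad Z_{ij} = \sqrt N\,\langle u_i,Ku_j\rangle, \qquad i,j \in \{\pm1\}\times\bbF_q^2.
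\]
By Lemma~\ref{lem:frame}(i), the map $U:v\mapsto(\langle u_i,v\rangle)_i$ is an isometry from $\bbR^2\otimes\mathcal V$ into $\bbR^N$. Hence $N^{-1/2}Z = UKU^\top$ has the eigenvalues of $K$ together with $O(q)$ zeros, and it too satisfies \eqref{eq:K}. Explicitly,
\[
    Z_{ij} = \begin{cases} s_i\Tr(WV_iV_j^\top) & \text{if } s_i = s_j, \\ \Tr(W'V_i^\top V_j) & \text{if } s_i \ne s_j. \end{cases}
\]

\emph{The correlations.} By \eqref{eq:GOE},
\[
    q\,\bbE[Z_{ij}Z_{kl}] = \begin{cases}
        s_is_k\big(T(i,j,k,l)+T(i,j,l,k)\big) & \text{if } s_i = s_j \text{ and } s_k = s_l, \\
        T(j,k,l,i)+T(j,l,k,i) & \text{if } s_i \ne s_j \text{ and } s_k \ne s_l, \\
        0 & \text{otherwise.}
    \end{cases}
\]
Lemma~\ref{lem:frame}(ii) gives $\Var(Z_{ii}) = O(1)$. Let $i \ne j$ and $k \ne l$. If $\{i,j\} \ne \{k,l\}$, none of the four quadruples above is exceptional in Lemma~\ref{lem:frame}(ii). Hence
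\[
    \bbE[Z_{ij}Z_{kl}] = O(1/q) = O(n^{-1/2}).
\]
If $(k,l) = (i,j)$, then in each of the first two lines the first term is $O(1)$, and the second is $q+O(\sqrt q)$ by Lemma~\ref{lem:frame}(iii). So $\Var(Z_{ij}) = 1+O(q^{-1/2})$.

Now apply Lemma~\ref{lem:normalise} to $Z$ and pad to size $n$. The resulting matrix $Y_n$ lies in $\cG_n(C_0n^{-1/2})$, and w.o.p.\ it satisfies $\|n^{-1/2}Y_n\| \le 4+o(1)$ and $\mu_{n^{-1/2}Y_n} \to \nu$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:depth}}
Part (a) needs a small block whose moments remain under control up to an order much larger than the logarithm of its size.

\begin{lemma}\label{lem:block}
For integers $\ell \ge 1$ and $t \ge 2$, there is a centered Gaussian symmetric matrix $B$ of size $d \le 2^{(2\ell+1)^t+2}$ such that $\Tr B = 0$, $\bbE\tr B^2 = 1$, and
\[
    \bbE\tr B^{2p} \le \bigg(\frac{2(1+2^{1-\ell}p)}{1-2^{1-t}}\bigg)^p \qquad \text{for all integers } p \ge 1.
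\]
\end{lemma}

\begin{proof}
Let $\omega$ be the standard symplectic form on $\bbF_2^{2\ell}$, and let $r = 4^{\ell t}$. Define an $r \times r$ matrix by
\[
    Q_{vw} = \prod_{j=1}^t\bone\{\omega(v_j,w_j) = 0\}, \qquad v,w \in (\bbF_2^{2\ell})^t.
\]
Over $\bbR$, it is the $t$-th tensor power of $(J+\mathsf H)/2$, where $\|J\| = 4^\ell$ and the Hadamard matrix $\mathsf H = ((-1)^{\omega(x,y)})_{x,y}$ has norm $2^\ell$. Expanding the tensor power,
\begin{equation}\label{eq:expander}
    \|Q-2^{-t}J\| \le 2^{-t}r\big((1+2^{-\ell})^t-1\big) \le 2^{-\ell}r.
\end{equation}

Over $\bbF_2$, $Q$ is the $t$-th tensor power of $(1+\omega(x,y))_{x,y}$, so its rank is at most $(2\ell+1)^t$. The matrix $(1+Q_{vw})$ is symmetric with zero diagonal. By the normal form for alternating bilinear forms, there are $k \le (2\ell+1)^t$ and vectors $x_v,z_v \in \bbF_2^k$ such that
\[
    1+Q_{vw} = x_v\cdot z_w+z_v\cdot x_w \pmod 2.
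\]
Multiply $\bigotimes_{j=1}^k\tau_1^{x_v(j)}\tau_3^{z_v(j)}$ by $1$ or $\mathrm{i}$ to make it a Hermitian involution. Regard it as a real matrix of twice the size, and take the tensor product with $\tau_3$. This gives traceless real symmetric involutions $P_v$ of size $d = 2^{k+2}$, with
\[
    P_vP_w = (2Q_{vw}-1)P_wP_v.
\]
Let $B = r^{-1/2}\sum_vg_vP_v$, where the $g_v$ are independent standard Gaussians. Then $\Tr B = 0$ and $\bbE\tr B^2 = 1$.

Consider $\bbR^d$-valued polynomials $\psi(g)$, with the norm $\|\psi\|^2 = \bbE|\psi(g)|^2$. The operator $a_v = P_v\partial_v$ has adjoint $a_v^* = P_v(g_v-\partial_v)$, and
\[
    a_va_w^* = \delta_{vw}+(2Q_{vw}-1)a_w^*a_v.
\]
Multiplication by $B$ is $A+A^*$, where $A = r^{-1/2}\sum_va_v$. If $\deg\psi \le p$, the Hermite expansion gives $\sum_v\|a_v\psi\|^2 \le p\|\psi\|^2$. So, by \eqref{eq:expander},
\begin{align*}
    \|A\psi\|^2+\|A^*\psi\|^2 &= \|\psi\|^2+\frac2r\sum_{v,w}Q_{vw}\langle a_w\psi,a_v\psi\rangle \\
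    &\le \|\psi\|^2+2^{1-t}\|A\psi\|^2+2^{1-\ell}p\|\psi\|^2.
\end{align*}
Consequently,
\[
    \|B\psi\|^2 \le 2\big(\|A\psi\|^2+\|A^*\psi\|^2\big) \le \frac{2(1+2^{1-\ell}p)}{1-2^{1-t}}\,\|\psi\|^2.
\]
Apply this $p$ times, starting from each constant basis vector of $\bbR^d$, and average over the basis.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:depth}]
(a) Use Lemma~\ref{lem:block} with
\[
    p = \lceil(\log n)^2\rceil, \qquad \ell = \lceil3\log_2\log n\rceil, \qquad t = \lceil\log\log\log n\rceil.
\]
Then $2^{-\ell}p \to 0$, $t \to \infty$ and $(2\ell+1)^t = o(\log n)$. Hence $d = n^{o(1)}$ and $\bbE\tr B^{2p} \le (2+o(1))^p$. The matrix $D$ of Lemma~\ref{lem:rotate} satisfies
\[
    \bbP(\|D\|>\sqrt2+\varepsilon) \le n\,\frac{(2+o(1))^p}{(\sqrt2+\varepsilon)^{2p}},
\]
so $\|D\| \le \sqrt2+o(1)$ w.o.p. Since $m = n^{1-o(1)}$, Lemma~\ref{lem:rotate} produces $X_n \in \cG_n(n^{-1/2+o(1)})$ with the same bound on $\|n^{-1/2}X_n\|$. Lemma~\ref{lem:tune} finishes the argument.

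(b) Apply Lemma~\ref{lem:rotate} to the Clifford sum $B = \Sigma_k$ of \eqref{eq:clifford}, with $k = \lfloor(1-2.2\gamma)\log_2n\rfloor$. Then $m \asymp n^{2.2\gamma}$, so the correlations are at most $n^{-\gamma}$ for large $n$. As $\gamma \le 1/4$, we also have $k \ge 0.6\log n$ for large $n$. By concentration of the length of a Gaussian vector,
\[
    \bbP\big(\|D\|>1+\sqrt{8\gamma}\big) \le me^{-4\gamma k} = O(n^{-0.2\gamma}).
\]
Since $\sqrt8<3$, the claim follows.

(c) We may assume that $0<L<1$. Let $H = n^{-1/2}X_n$, and let $H_+$ be its positive part. The measure $\bbE\mu_H$ is symmetric with second moment $1$, so $\bbE\|H_+\|_2^2 = 1/2$. By \eqref{eq:basic} and \eqref{eq:conc-bulk}, $\|H_+\|_2^2 \to 1/2$ in probability.

The Lipschitz function $f(x) = \min\{x_+^2,L^2\}$ satisfies $\bbE\tr f(H) \le L^2/2$ by symmetry. So $\tr f(H) \le L^2/2+o_P(1)$, again by \eqref{eq:conc-bulk}. On the event $\{\lambda_1(H) \le L\}$ we have $\tr f(H) = \|H_+\|_2^2$. Hence the probability of this event tends to zero.
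\end{proof}

\subsection{Proof of Theorem~\ref{thm:bulk}}
For blocks of fixed size, the logarithm in Lemma~\ref{lem:rotate} can be removed by using Paley's quadratic residue matrices with permuted columns.

\begin{lemma}\label{lem:paley}
Fix $d$ and $\Gamma \in \cG_d(1)$. There exist $X_n \in \cG_n(20\sqrt{d/n})$ with $\mu_{n^{-1/2}X_n} \to \bbE\mu_{d^{-1/2}\Gamma}$ weakly in probability.
\end{lemma}

\begin{proof}
Let $p$ be the largest prime with $p \equiv 2 \pmod 5$ and $dp \le n$. By the prime number theorem for progressions, $dp/n \to 1$. In particular, we may assume that $p$ is odd and $p>d$. Let $\chi$ be the quadratic character of $\bbF_p$. For $1 \le s \le d$ and $b,x \in \bbF_p$, put
\[
    h_{s,b}(x) = (x+s)^5-b^5, \qquad U_s(b,x) = p^{-1/2}\chi(h_{s,b}(x)).
\]
The map $x\mapsto x^5$ is a bijection of $\bbF_p$, and $\sum_y\chi((y-\alpha)(y-\beta)) = p\delta_{\alpha\beta}-1$. Hence $U_sU_s^\top = I-J/p$, and $U_s$ differs from an orthogonal matrix by a matrix of rank one.

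Let $\Gamma^{(x)}$, $x \in \bbF_p$, be independent copies of $\Gamma$, and define
\[
    Z_{(s,b),(s',b')} = \sqrt p\sum_xU_s(b,x)U_{s'}(b',x)\Gamma^{(x)}_{ss'}.
\]
Up to a perturbation of rank at most $2d$, the matrix $(dp)^{-1/2}Z$ is orthogonally conjugate to $\bigoplus_xd^{-1/2}\Gamma^{(x)}$. By the law of large numbers, its spectral distribution converges to $\bbE\mu_{d^{-1/2}\Gamma}$. This remains true after we delete the $d$ indices with $b = 0$. Every entry has variance $1-O(1/p)$.

A primitive fifth root of unity $\zeta$ has degree $4$ over $\bbF_p$. So any four of $1,\zeta,\dots,\zeta^4$ are linearly independent over $\bbF_p$. For $b \ne 0$, the roots of $h_{s,b}$ are $-s+b\zeta^j$, $0 \le j \le 4$. It follows that $-s+b\zeta$ is a simple root of $h_{s,b}$ and is not a root of any other $h_{s',b'}$.

Now let $i,j,k,l$ be remaining indices with $i \ne j$, $k \ne l$ and $\{i,j\} \ne \{k,l\}$. One of them occurs exactly once in this list. Thus $h_ih_jh_kh_l$ has a simple root and is not a square. By Weil's bound,
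\[
    |\bbE[Z_{ij}Z_{kl}]| \le \frac1p\Big|\sum_x\chi\big((h_ih_jh_kh_l)(x)\big)\Big| \le \frac{19}{\sqrt p}.
\]
It remains to apply Lemma~\ref{lem:normalise} and pad to size $n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bulk}]
Convergence in probability to $\mu$ implies $\bbE\mu_{n^{-1/2}X_n} \to \mu$. These measures are symmetric with second moment $1$, so the conditions on $\mu$ are necessary.

Conversely, let $\mathcal L$ be the set of limits attainable with $X_n \in \cG_n(\rho_n)$. A diagonal argument shows that $\mathcal L$ is closed under weak convergence. Since $\sqrt n\rho_n \to \infty$, Lemma~\ref{lem:paley} shows that $\bbE\mu_{d^{-1/2}\Gamma} \in \mathcal L$ for every $d$ and every $\Gamma \in \cG_d(1)$.

Let $B$ be any fixed centered Gaussian symmetric matrix with $\Tr B = 0$ and $\bbE\tr B^2 = 1$. By Lemma~\ref{lem:rotate}, $\bbE\mu_B$ is a weak limit of the measures just considered, so $\bbE\mu_B \in \mathcal L$. Take $B = \Lambda\otimes\Sigma_k$, where $\Lambda$ is deterministic and diagonal with $\tr\Lambda^2 = 1$, and let $k \to \infty$. We find that the symmetrisation of $\mu_\Lambda$ belongs to $\mathcal L$.

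Finally, let $\mu$ be symmetric with second moment at most $1$. For $1 \le j<r$, let $\Lambda_{jj}$ be the $(j/r)$-quantile of $|x|$ under $\mu$. Then $r^{-1}\sum_{j<r}\Lambda_{jj}^2 \le 1$, so we can choose $\Lambda_{rr}$ to make $\tr\Lambda^2 = 1$. As $r \to \infty$, the symmetrisation of $\mu_\Lambda$ converges weakly to $\mu$. Hence $\mu \in \mathcal L$.
\end{proof}

\appendix
\section{Proofs of the auxiliary lemmas}\label{sec:misc}

\begin{proof}[Proof of Lemma~\ref{lem:SF}]
Adding an independent centered matrix to $E$ can only increase $\sigma_*(E)$ and, by Jensen's inequality, $\bbE\lambda_1(A+E)$. To bound these two quantities, we may therefore take $E$ to be a GOE matrix with off-diagonal variance $s^2/n$. Then $\sigma_*(E)^2 = 2s^2/n$, and for unit vectors $u,v$,
\[
    \bbE\big(\langle u,Eu\rangle-\langle v,Ev\rangle\big)^2 = \frac{4s^2}n\big(1-\langle u,v\rangle^2\big) \le \frac{4s^2}n|u-v|^2.
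\]
Let $h$ be a centered Gaussian vector with covariance $s^2I/n$. By the Sudakov--Fernique inequality and completion of the square,
\[
    \bbE\lambda_1(A+E) \le \bbE\max_{|u|=1}\big(\langle u,Au\rangle+2\langle h,u\rangle\big) \le w+\bbE\langle h,(w-A)^{-1}h\rangle = w+s^2\tr(w-A)^{-1}.
\]
Now use \eqref{eq:conc-edge}. For the last assertion, take $A = 0$ and $w = s$, and apply the bound to $\pm E$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tune}]
For $\theta \in [0,1]$, let $H_\theta = n^{-1/2}(\sqrt\theta X_n+\sqrt{1-\theta}\,\Xi_n)$, so that $\sqrt nH_\theta \in \cG_n(\rho_n)$. If $g$ is a standard Gaussian, then
\[
    \bbP(\sigma_*(H_1)g>3) \le \bbP(\lambda_1(H_1)>3) = O(n^{-b}) \quad \text{for every } b.
\]
Hence $\sigma_*(H_\theta)^2 \le \sigma_*(H_1)^2+2/n = o(1/\log n)$, uniformly in $\theta$. Put $\varphi_n(\theta) = \bbE\lambda_1(H_\theta)$. By \eqref{eq:conc-edge}, $|\lambda_1(H_{\theta_n})-\varphi_n(\theta_n)| = o(1)$ w.o.p.\ for any deterministic sequence $\theta_n$. In particular, $\limsup\varphi_n(1) \le L_0$. Also, $\varphi_n$ is continuous and $\varphi_n(0) \to 2$. So we can choose $\theta_n$ with $\varphi_n(\theta_n) \to L$, and the Borel--Cantelli lemma applies.
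\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:normalise}]
Let $\eta = \max_{i\ne j}|\Var(Z_{ij})-1|$ and $\kappa_n = (1+\eta)^{-1/2}$. Set $X_n = \kappa_n(Z-\diag Z)+E$. Here $E$ is symmetric, independent of $Z$, and has independent centered Gaussian entries on and above the diagonal, with
\[
    \Var(E_{ii}) = 1, \qquad \Var(E_{ij}) = 1-\kappa_n^2\Var(Z_{ij}) \in [0,2\eta] \quad (i \ne j).
\]
Then $X_n \in \cG_n(\rho_n)$. The diagonals of $Z$ and $E$ have norm at most $\log n$ w.o.p. The rest of $E$ has norm $o(\sqrt n)$ w.o.p., by Lemma~\ref{lem:SF}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rotate}]
Let $\eta = (\log n)^2/\sqrt m \to 0$, and consider the four-linear form
\[
    F(v_1,v_2,v_3,v_4) = n^{-1}\bbE_D[\langle v_1,Dv_2\rangle\langle v_3,Dv_4\rangle].
\]
If $O$ is deterministic and $\sqrt n\,O$ has columns $v_i$, then $Z = \sqrt n\,O^\top DO$ satisfies $\bbE[Z_{ij}Z_{kl}] = F(v_i,v_j,v_k,v_l)$. By Lemma~\ref{lem:normalise}, it suffices to find an orthogonal $O$ such that, for all $i,j,k,l$,
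\begin{equation}\label{eq:flat}
    F(v_i,v_j,v_k,v_l) = \delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk}+O(\eta).
\end{equation}

We use hypercontractivity \cite[Theorem 5.10]{Jan97}: a polynomial $P$ of degree $e$ in Gaussian variables satisfies $\|P\|_{L^p} \le (p-1)^{e/2}\|P\|_{L^2}$ for $p \ge 2$. Let $\xi_1,\dots,\xi_4$ be independent standard Gaussian vectors in $\bbR^n$, and let $\xi_i^x$ be the part of $\xi_i$ in the $x$-th block. For $i,j,k,l \le 4$,
\[
    F(\xi_i,\xi_j,\xi_k,\xi_l) = \frac1n\sum_{x=1}^m\phi_x, \qquad \phi_x = \bbE_B[\langle\xi_i^x,B\xi_j^x\rangle\langle\xi_k^x,B\xi_l^x\rangle].
\]
The $\phi_x$ are independent. By Wick's formula and $\Tr B = 0$, their mean is $d(\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk})$. For fixed $B$, each of the two factors has $L^2$ norm at most $(2\Tr B^2)^{1/2}$, and so $L^4$ norm at most three times this. Therefore $\|\phi_x\|_{L^2} \le 18d$.

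Thus $F(\xi_i,\xi_j,\xi_k,\xi_l)$ is a polynomial of degree at most four with variance $O(1/m)$. Also, $md/n = 1-O(1/m)$. Hypercontractivity with $p = 5\log n$ and Markov's inequality show that $\xi_1,\dots,\xi_4$ satisfy \eqref{eq:flat} with probability $1-O(n^{-5})$.

With probability $1-O(n^{-5})$, the matrix $(n^{-1}\langle\xi_i,\xi_j\rangle)_{i,j\le4}$ is $I+O(\sqrt{\log n/n})$. The Gram--Schmidt process then produces orthogonal vectors of length $\sqrt n$ by a change of basis of the same form. By multilinearity, these vectors also satisfy \eqref{eq:flat}. They have the law of any four columns of $\sqrt n\,O$, where $O$ is Haar distributed. A union bound over the at most $n^4$ sets of four columns shows that a suitable $O$ exists.
\end{proof}

\end{document}
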